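\documentclass[10pt,a4paper]{article}
\usepackage[T1]{fontenc}
\usepackage{lmodern}
\usepackage[margin=25mm]{geometry}
\usepackage[authoryear,round]{natbib}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[hidelinks]{hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\fGIG}{\mathrm{fGIG}}
\newcommand{\MGIG}{\mathrm{MGIG}}
\newcommand{\FP}{\mathrm{FP}}
\newcommand{\SFP}{\mathrm{SFP}}
\newcommand{\SW}{\mathrm{SW}}
\newcommand{\calM}{\mathcal M}
\newcommand{\dd}{\mathrm d}
\newcommand{\tp}{\mathsf T}
\DeclareMathOperator{\Tr}{Tr}

\begin{document}
\title{A signed Matsumoto--Yor property for free GIG distributions}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We extend the Matsumoto--Yor map to pairs $(X,Z)$ in which $X$ is strictly
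positive and $Z$ is only self-adjoint. Excluding the degenerate cases where
$X$ is scalar or $Z=0$, we find all free pairs affiliated with a tracial
$W^*$-probability space whose image is free. No moments are assumed.
The law of $X$ is free generalized inverse Gaussian, and that of $Z$ is a
two-sided version of the free Poisson law, with two rates that range over a
triangle and two half-lines. One side of the triangle is the free
Matsumoto--Yor property with rate at most one. Another side is the limit of
the two-GIG family of Nasu and Sakuma in the range of rates where they
obtained mixtures instead of free Poisson laws. The direct part follows from
a new independence property of real symmetric random matrices, and the
converse from a formula for the trace of a product of two resolvents.
\end{abstract}

\section{Introduction}

The map $(x,y)\mapsto((x+y)^{-1},x^{-1}-(x+y)^{-1})$ preserves the
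independence of suitably matched generalized inverse Gaussian (GIG) and gamma
variables \citep{MatsumotoYor}. \citet{LetacWesolowski2000} proved the
converse and a matrix version. A deformation with two GIG inputs is due to
\citet{CroydonSasada}; for matrices, see \citet{LetacWesolowski2024} and
\citet{LetacPiccioniWesolowski}. In free probability,
\citet{Szpojankowski} obtained the property for free GIG laws and free
Poisson laws of rate $\lambda>1$. Converses for bounded positive variables,
under regression assumptions, were given by him and by \citet{Swieca}.

\citet{NasuSakuma} recently proved the free two-GIG property, and also the
free Matsumoto--Yor property for every $\lambda>0$. They noticed that the two
results do not fit together when $\lambda<1$. As the deformation parameter
$\beta$ tends to zero, the second input $Y_\beta$ does not approach the free
Poisson law of rate $\lambda$, and the term $\beta Y_\beta^{-1}$ in the map
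does not disappear. This raises two questions. Which freeness-preserving
property does the limit express, and how is it related to the free
Matsumoto--Yor property of the same rate?

We show that both are boundary cases of one larger property. The limits of
$Y_\beta$ and $\beta Y_\beta^{-1}$ are the positive and negative parts of a
single self-adjoint element $Z$. The limiting map is an involution, defined
for all self-adjoint $Z$, which agrees with the Matsumoto--Yor map when
$Z\ge0$. We prove that it preserves freeness for a family of laws with four
parameters, one more than in the free Matsumoto--Yor property
(Theorem~\ref{thm:main}). We also prove that there are no other solutions
with $X$ nonscalar and $Z\ne0$, bounded or not (Theorem~\ref{thm:converse}).
For $0<\lambda<1$, a fixed free GIG law admits a whole segment of laws of
$Z$. One endpoint is the free Poisson law and the other is the two-GIG limit
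(Proposition~\ref{prop:limit}).

The direct part follows the random matrix route of \citet{Szpojankowski} and
\citet{NasuSakuma}. It needs an independence property for indefinite
matrices, which appears to be new (Theorem~\ref{thm:matrix}). The converse
uses subordination, as do the characterizations of
\citet{EjsmontFranzSzpojankowski} and \citet{Swieca}. Here we compare
products of two resolvents, which are bounded even when the variables are
not, and arrive at a functional equation for quadratic polynomials.

\section{The freeness-preserving property and its converse}

Let $\mathcal A$ be a von Neumann algebra with unit $I$ and a faithful normal
tracial state $\varphi$. Elements are taken from the $*$-algebra of operators
affiliated with $\mathcal A$ \citep{Nelson}. Self-adjoint elements are free
if the algebras generated by their spectral projections are free. The
notation $X>0$ means that $X$ is positive with trivial kernel, so that
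$X^{-1}$ is again affiliated. We write $Z=Z_+-Z_-$ for the decomposition of a
self-adjoint element into its positive and negative parts.

The law $\fGIG(\kappa,p,q)$, where $\kappa\in\mathbb R$ and $p,q>0$, is given
by the density
\begin{equation}\label{eq:fgig}
 \frac{1}{2\pi}\sqrt{(x-a)(b-x)}
 \left(\frac px+\frac{q}{\sqrt{ab}\,x^2}\right)\mathbf1_{[a,b]}(x),
\end{equation}
with $0<a<b$ the unique solution of
\begin{equation}\label{eq:endpoints}
 1-\kappa+p\sqrt{ab}=\frac{q(a+b)}{2ab},\qquad
 1+\kappa+\frac q{\sqrt{ab}}=\frac{p(a+b)}2;
\end{equation}
see \citet{HasebeSzpojankowski}. The density determines $a,b,p,q$, and hence
$\kappa$. If $X$ has this law and $c>0$, then $X^{-1}\sim\fGIG(-\kappa,q,p)$
and $cX\sim\fGIG(\kappa,p/c,cq)$.

For $u,v,p>0$, consider the Marchenko--Pastur measure
\[
 \pi_{u,v,p}(\dd x)=\frac{p\sqrt{(x-a)(b-x)}}{2\pi x}\mathbf1_{[a,b]}(x)\,\dd x,
 \qquad a=\frac{(\sqrt u-\sqrt v)^2}p,\quad b=\frac{(\sqrt u+\sqrt v)^2}p.
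\]
It is $v$ times the continuous part of the free Poisson law $\FP(u/v,v/p)$ of
rate $u/v$ and scale $v/p$, so its mass is $\min\{u,v\}$. Set $\pi_{0,v,p}=0$
for all real $v$, and let $\pi^-_{u,v,p}$ be the image of $\pi_{u,v,p}$ under
$x\mapsto-x$. For $p,q>0$ and $(r,s)$ in
\[
 \Lambda=\{(r,s)\in[0,\infty)^2:\ r+s\le1\ \text{ or }\ rs=0\},
\]
define the \emph{signed free Poisson law}
\begin{equation}\label{eq:sfp}
 \SFP(r,s,p,q)=(1-r-s)_+\delta_0+\pi_{r,1-s,p}+\pi^-_{s,1-r,q}.
\end{equation}
In particular, $\SFP(r,0,p,q)=\FP(r,1/p)$. When $r+s\le1$, the masses of the
positive and negative half-lines are $r$ and $s$.

For $X>0$ and self-adjoint $Z$, set $S=X+Z_+$ and $T=X^{-1}+Z_-$, and define
\begin{equation}\label{eq:map}
 \calM(X,Z)=(U,W),\qquad
 \begin{aligned}
 U&=S^{-1}+Z_-,\\
 W&=(X^{-1}-S^{-1})-(X-T^{-1}).
 \end{aligned}
\end{equation}
If $Z\ge0$, then $T^{-1}=X$ and $\calM$ is the Matsumoto--Yor map.

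\begin{theorem}\label{thm:main}
Let $(r,s)\in\Lambda$ and $p,q>0$. Suppose that $X$ and $Z$ are free and
\begin{equation}\label{eq:input}
 X\sim\fGIG(s-r,p,q),\qquad Z\sim\SFP(r,s,p,q).
\end{equation}
Then the components of $(U,W)=\calM(X,Z)$ are free and
\begin{equation}\label{eq:output}
 U\sim\fGIG(s-r,q,p),\qquad W\sim\SFP(r,s,q,p).
\end{equation}
\end{theorem}

\begin{theorem}\label{thm:converse}
Let $X>0$ and $Z=Z^*$ be free, possibly unbounded, with $X$ nonscalar and
$Z\ne0$. If the components of $\calM(X,Z)$ are free, then \eqref{eq:input}
holds for some $(r,s)\in\Lambda\setminus\{(0,0)\}$ and $p,q>0$.
\end{theorem}

\begin{remark}
The excluded cases are elementary. If $Z=0$, the image is $(X^{-1},0)$,
whatever the law of $X$. If $X$ is scalar, then $U$ and $W$ are strictly
monotone functions of $Z$, and they are free only when $Z$ is scalar.
\end{remark}

Both proofs use a normal form of $\calM$. For an invertible element $g$, write
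$\check g=(g^*)^{-1}$ and
\begin{equation}\label{eq:action}
 g\cdot Z=gZ_+g^*-\check gZ_-\check g^*,\qquad
 g\cdot(X,Z)=(gXg^*,g\cdot Z).
\end{equation}
The elements $gZ_+g^*$ and $\check gZ_-\check g^*$ are positive with product
zero. They are therefore the positive and negative parts of $g\cdot Z$, and
\eqref{eq:action} is a group action. Taking $g=X^{1/2}$ shows that every pair
$(X,Z)$ has the form $g\cdot(I,D)$ with $D$ self-adjoint.

\begin{lemma}\label{lem:normal}
Let $\eta(d)=\bigl((1+d_-)/(1+d_+)\bigr)^{1/2}$ for $d\in\mathbb R$. Then
\begin{equation}\label{eq:normal}
 \calM\bigl(g\cdot(I,D)\bigr)=\bigl(\check g\,\eta(D)\bigr)\cdot(I,D).
\end{equation}
The map $\calM$ is an involution. If $(U,W)=\calM(X,Z)$, then
\begin{gather}
 \calM\bigl(g\cdot(X,Z)\bigr)=\check g\cdot(U,W),\qquad
 \calM(X^{-1},-Z)=(U^{-1},-W),\label{eq:symmetry}\\
 W_+=X^{-1}-S^{-1},\quad W_-=X-T^{-1},\quad
 U+W_+=T,\quad U^{-1}+W_-=S.\label{eq:conserved}
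\end{gather}
\end{lemma}

\begin{proof}
Let $(X,Z)=g\cdot(I,D)$ and $E=\eta(D)$. Then $S=g(I+D_+)g^*$ and
$T=\check g(I+D_-)\check g^*$. Since $D_+D_-=0$,
\begin{align*}
 U&=\check g\bigl((I+D_+)^{-1}+D_-\bigr)\check g^*=\check gE^2\check g^*,\\
 X^{-1}-S^{-1}&=\check gD_+(I+D_+)^{-1}\check g^*=\check gED_+E\check g^*,\\
 X-T^{-1}&=gD_-(I+D_-)^{-1}g^*=gE^{-1}D_-E^{-1}g^*.
\end{align*}
This proves \eqref{eq:normal} and the formulas for $W_\pm$. The map
$g\mapsto\check g$ is an involutive automorphism sending $E$ to $E^{-1}$.
Hence \eqref{eq:normal} gives $\calM^2=\mathrm{id}$ and the first identity in
\eqref{eq:symmetry}. The second follows from
$(X^{-1},-Z)=\check g\cdot(I,-D)$ and $\eta(-D)=E^{-1}$. Finally, $U+W_+=T$
is immediate, and the same identity for $(X^{-1},-Z)$ reads $U^{-1}+W_-=S$.
\end{proof}

\section{Proof by matrix approximation}

Lemma~\ref{lem:normal} applies in particular to real symmetric $N\times N$
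matrices. Denote the positive definite cone by $\Omega_N^+$. The measure
$\dd^*x=(\det x)^{-(N+1)/2}\dd x$ on it is invariant under $x\mapsto gxg^\tp$.
For $\kappa\in\mathbb R$ and $A,B\in\Omega_N^+$, let $\MGIG_N(\kappa,A,B)$ be
the probability measure proportional to
\[
 (\det x)^{\kappa/2}\exp\{-\tfrac12\Tr(Ax+Bx^{-1})\}\,\dd^*x.
\]

Fix integers $k,l\ge0$ with $k+l\le N$. Let $G_1$ range over the $N\times k$
matrices of rank $k$. Let $\dd_{G_1}G_2$ be Euclidean volume on the linear
space of $N\times l$ matrices $G_2$ with $G_1^\tp G_2=0$. Define $\nu_{k,l}$
as the image of
\begin{equation}\label{eq:nu}
 \det(G_1^\tp G_1)^{-l/2}\,\dd_{G_1}G_2\,\dd G_1
 \qquad\text{under}\qquad z=G_1G_1^\tp-G_2G_2^\tp.
\end{equation}
An empty determinant equals one. Note that $z_+=G_1G_1^\tp$ and
$z_-=G_2G_2^\tp$. The \emph{signed Wishart law} $\SW_N(k,l,A,B)$ is the
probability measure proportional to
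\[
 \exp\{-\tfrac12\Tr(Az_++Bz_-)\}\,\nu_{k,l}(\dd z).
\]

\begin{lemma}\label{lem:wishart}
This measure is finite, so $\SW_N(k,l,A,B)$ is well defined. Moreover:
\begin{enumerate}
\item For $g\in GL_N(\mathbb R)$ and Borel sets $E$, one has
$\nu_{k,l}(g\cdot E)=|\det g|^{k-l}\nu_{k,l}(E)$.
\item For $a,b>0$, a matrix $Z\sim\SW_N(k,l,aI,bI)$ is orthogonally invariant.
The nonzero eigenvalues of $Z_+$ are distributed as the eigenvalues of a
$k\times k$ Wishart matrix with $N-l$ degrees of freedom and covariance
$a^{-1}I$. For $Z_-$, the same holds with $(k,l,a)$ replaced by $(l,k,b)$.
\end{enumerate}
\end{lemma}

\begin{proof}
The action of $g$ lifts to $(G_1,G_2)\mapsto(gG_1,\check gG_2)$, which leaves
$G_1^\tp G_2$ unchanged. For fixed $G_1$, the measure
$\det(G_1^\tp G_1)^{-l/2}\dd_{G_1}G_2$ is the vague limit, as
$\varepsilon\downarrow0$, of
\[
 (2\varepsilon)^{-kl}\,
 \mathbf1\{\text{all entries of }G_1^\tp G_2\text{ lie in }(-\varepsilon,\varepsilon)\}\,\dd G_2.
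\]
It therefore acquires the same factor $|\det g|^{-l}$ as Lebesgue measure
$\dd G_2$, while $\dd G_1$ acquires $|\det g|^k$. This proves the first
assertion, and with it orthogonal invariance.

Let $A=aI$ and $B=bI$. Given $G_1$, the columns of $G_2$ are independent
Gaussian vectors of covariance $b^{-1}I$ in a space of dimension $N-k$, with
a normalizing constant that does not depend on $G_1$. This gives the law of
$G_2^\tp G_2$. The map $G_1\mapsto w=G_1^\tp G_1$ sends $\dd G_1$ to a multiple
of $(\det w)^{(N-k-1)/2}\dd w$. The remaining measure is thus proportional to
$(\det w)^{(N-l-k-1)/2}e^{-a\Tr w/2}\dd w$. It is finite because $N-l\ge k$,
and it is the stated Wishart law. Finiteness for general $A,B$ follows by
comparison.
\end{proof}

\begin{theorem}\label{thm:matrix}
Let $k,l\ge0$ be integers with $k+l\le N$, and let $A,B\in\Omega_N^+$. If
$X\sim\MGIG_N(l-k,A,B)$ and $Z\sim\SW_N(k,l,A,B)$ are independent, then the
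components of $(U,W)=\calM(X,Z)$ are independent, with
$U\sim\MGIG_N(l-k,B,A)$ and $W\sim\SW_N(k,l,B,A)$.
\end{theorem}

\begin{proof}
We first show that $\calM$ preserves the measure
$\mathfrak m=(\det x)^{(l-k)/2}\dd^*x\,\nu_{k,l}(\dd z)$. For a Borel function
$\Psi\ge0$, the substitution $z=x^{1/2}\cdot D$ and Lemma~\ref{lem:wishart}
give
\[
 \int\Psi\,\dd\mathfrak m
 =\iint\Psi\bigl(x^{1/2}\cdot(I,D)\bigr)\,\dd^*x\,\nu_{k,l}(\dd D).
\]
As $\nu_{k,l}$ is orthogonally invariant, we may replace $x^{1/2}$ by
$x^{1/2}O$ and average over $O\in O(N)$. By polar decomposition, the result is
\[
 \int\Psi\,\dd\mathfrak m
 =C_N\iint\Psi\bigl(g\cdot(I,D)\bigr)\,\frac{\dd g}{|\det g|^N}\,\nu_{k,l}(\dd D).
\]
The Haar measure $|\det g|^{-N}\dd g$ is preserved by transposition, inversion
and right translation. For fixed $D$ it is therefore preserved by
$g\mapsto\check g\,\eta(D)$, and \eqref{eq:normal} proves the claim.

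The density of $(X,Z)$ with respect to $\mathfrak m$ is proportional to
$\exp\{-\frac12\Tr(AS+BT)\}$. By \eqref{eq:conserved},
\[
 \Tr(AS+BT)=\Tr(BU+AU^{-1})+\Tr(BW_++AW_-).
\]
Hence the law of $(U,W)$ is the asserted product.
\end{proof}

\begin{remark}
For $l=0$, Theorem~\ref{thm:matrix} is the matrix Matsumoto--Yor property of
\citet{LetacWesolowski2000} with $k$ degrees of freedom. The case $kl\ne0$
requires $N\ge2$. Over $\mathbb C$, pairs of symmetric matrices with product
zero form two-step nilpotent orbits under the action \eqref{eq:action}, and
their parametrization by $(G_1,G_2)$ is familiar from the theta
correspondence \citep{NishiyamaOchiaiZhu}. We use no result of that theory.
\end{remark}

The next lemma adapts the polynomial approximation in
\citet[Lemma~3.1]{NasuSakuma}.

\begin{lemma}\label{lem:continuity}
Let $(X_n,Z_n)$ and $(X,Z)$ be self-adjoint pairs in $C^*$-probability spaces.
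Assume that $(X_n,Z_n)\to(X,Z)$ in mixed moments and that, for some $C>1$,
the spectra of $X_n,X$ lie in $[C^{-1},C]$ and those of $Z_n,Z$ in $[-C,C]$.
Then the tuples $(X,Z_+,Z_-,U,W_+,W_-)$ formed from $(X_n,Z_n)$ converge in
mixed moments to the one formed from $(X,Z)$.
\end{lemma}

\begin{proof}
For any pair with these bounds, $S$ and $T$ have spectra in $[C^{-1},2C]$.
Approximate $t^{-1}$ uniformly on this interval by a polynomial. By
\eqref{eq:map} and \eqref{eq:conserved}, each entry of the tuple is then close
in norm to a fixed polynomial in $X,X^{-1},Z_+,Z_-$. In that polynomial,
approximate $X^{-1}$ and $Z_\pm$ by polynomials in $X$ and $Z$. Thus each
entry, and so each word in the entries, is a norm limit of polynomials in
$(X,Z)$, uniformly over all pairs with the given bounds. The moments of these
polynomials converge by assumption.
\end{proof}

We need three known limits, for which convergence in probability suffices.
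First, if $\kappa_N/N\to\kappa$, the empirical spectral law of
$\MGIG_N(\kappa_N,NpI,NqI)$ tends to $\fGIG(\kappa,p,q)$, and the extreme
eigenvalues tend to the endpoints of its support (\citealp{Feral}; see
\citealp[Section~3]{NasuSakuma}, for the real normalization). Second, take a
Wishart matrix of size $k_N$ with $n_N\ge k_N$ degrees of freedom and
covariance $(Np)^{-1}I$, where $k_N/N\to u$ and $n_N/N\to v$. Its eigenvalue
counting measure divided by $N$ tends to $\pi_{u,v,p}$, and its norm is below
a fixed constant with probability tending to one \citep{BaiSilverstein}.
Third, independent orthogonally invariant symmetric matrices with bounded
norms and deterministic limiting spectral laws are asymptotically free
\citep[Theorem~5.2]{CollinsSniady}, as one sees by conditioning on the
eigenvalues.

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Suppose that $r+s\le1$. Put $k_N=\lfloor rN\rfloor$ and
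$l_N=\lfloor sN\rfloor$, and take independent matrices
\[
 X_N\sim\MGIG_N(l_N-k_N,NpI,NqI),\qquad Z_N\sim\SW_N(k_N,l_N,NpI,NqI).
\]
By Theorem~\ref{thm:matrix}, $(U_N,W_N)=\calM(X_N,Z_N)$ is a pair of the same
kind with $p$ and $q$ interchanged. Apply Lemma~\ref{lem:wishart} and the
three limits to both pairs, and pass to a subsequence along which all
conclusions hold almost surely. Then $(X_N,Z_N)$ eventually satisfies the
bounds of Lemma~\ref{lem:continuity} and converges in mixed moments to
$(X,Z)$. Also, $(U_N,W_N)$ converges to a free pair with the laws
\eqref{eq:output}. By Lemma~\ref{lem:continuity}, that pair has the mixed
moments of $(U,W)$.

For $s=0$ and $r>1$, the theorem is the free Matsumoto--Yor property
(\citealp[Theorem~3.3]{Szpojankowski}; \citealp[Proposition~4.1]{NasuSakuma}).
For $r=0$ and $s>1$, apply that case to $(X^{-1},-Z)$ and use
\eqref{eq:symmetry}.
\end{proof}

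\section{Proof of the converse by resolvent identities}

For $B\ge0$ and $\omega>0$, put
\[
 \rho_B(\omega)=\varphi\bigl(\omega B(I+\omega B)^{-1}\bigr).
\]
This function is real analytic, tends to zero as $\omega\downarrow0$, and its
restriction to any interval determines the law of $B$. If $B\ne0$, it is
strictly increasing with values in $(0,1)$. For the law $\FP(\lambda,c)$ it
satisfies $\rho=c\omega(\lambda-\rho)(1-\rho)$. Consequently, if
$Z\sim\SFP(r,s,p,q)$, the functions $\rho_\pm=\rho_{Z_\pm}$ satisfy
\begin{equation}\label{eq:sfp-transform}
 p\rho_+=\omega(r-\rho_+)(1-s-\rho_+),\qquad
 q\rho_-=\omega(s-\rho_-)(1-r-\rho_-).
\end{equation}
Each equation has a unique solution near $(\omega,\rho)=(0,0)$. Thus, for
$(r,s)\in\Lambda$, the equations \eqref{eq:sfp-transform} characterize
$\SFP(r,s,p,q)$.

In the next lemma, \eqref{eq:one} is multiplicative subordination
\citep{Biane} on the negative half-line, and \eqref{eq:two} is a special case
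of the two-variable formula of \citet[Theorem~2.4]{Voiculescu}. We derive both
by the method of \citet{Haagerup} and then extend them to unbounded elements.
Given $t_1\ne t_2$, write $\Delta u=u(t_1)-u(t_2)$ for a function $u$ of $t$.

\begin{lemma}\label{lem:resolvent}
Let $X>0$ and $B\ge0$ be free, with $B\ne0$. For $t>0$, set
\[
 F_t=(X+tB)^{-1},\qquad H_t=BF_tX,\qquad
 \rho(t)=\rho_{X^{-1/2}BX^{-1/2}}(t).
\]
Then $F_t$ and $H_t$ are bounded, positive and nonzero. The functions
$f(t)=\varphi(F_t)$ and $h(t)=\varphi(H_t)$ satisfy
\begin{equation}\label{eq:one}
 \rho=\rho_{X^{-1}}(\rho/f)=\rho_B(\rho/h),\qquad tfh=\rho(1-\rho),
\end{equation}
and, for distinct $t_1,t_2>0$,
\begin{equation}\label{eq:two}
 \varphi(F_{t_1}F_{t_2})=-\frac{\Delta f\,\Delta(tf)}{\Delta t\,\Delta\rho},
 \qquad
 \varphi(H_{t_1}H_{t_2})=-\frac{\Delta h\,\Delta(th)}{\Delta t\,\Delta\rho}.
\end{equation}
\end{lemma}

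\begin{proof}
Assume first that $X$, $B$ and their inverses are bounded. All quantities are
real analytic in the parameters, so it is enough to treat small $t,t_1,t_2$.
The implicit function theorem gives $(\sigma,\theta)$ near
$(0,1/\varphi(X^{-1}))$ with
\[
 \varphi\bigl((X+\sigma)^{-1}\bigr)^{-1}
 =\varphi\bigl((tB+\theta)^{-1}\bigr)^{-1}=\sigma+\theta.
\]
Indeed, at $t=0$ the last equality reads $\sigma=0$, and the Jacobian is
triangular and invertible. The elements
\[
 a=I-(\sigma+\theta)(X+\sigma)^{-1},\qquad
 b=I-(\sigma+\theta)(tB+\theta)^{-1}
\]
are centered and free, and $\|a\|\|b\|\to0$ as $t\to0$. We have
$X+tB=(\sigma+\theta)(I-a)^{-1}(I-ab)(I-b)^{-1}$, and therefore
\begin{equation}\label{eq:words}
 (\sigma+\theta)F_t=(I-b)(I-ab)^{-1}(I-a)=\sum_w(-1)^{|w|}w(a,b).
\end{equation}
The sum is over all alternating words, including the empty one. By freeness,
$f=1/(\sigma+\theta)$ and
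\[
 1-\rho=\varphi(XF_t)=f\,\varphi\bigl(X(I-a)\bigr)=1-\sigma f.
\]
Thus $\sigma=\rho/f$ and $\theta=(1-\rho)/f$, and the equations defining
$\sigma,\theta$ become
\begin{equation}\label{eq:sub}
 \rho=\rho_{X^{-1}}(\rho/f),\qquad \rho=\rho_B\bigl(tf/(1-\rho)\bigr).
\end{equation}

Let a subscript $i$ on $a,b,f,\rho$ denote the value at $t_i$. Put
$u=\varphi(a_1a_2)$ and $v=\varphi(b_1b_2)$. The trace of
$w(a_1,b_1)w'(a_2,b_2)$ vanishes unless $w'$ is the reversal of $w$, in which
case it equals $w(u,v)$. Hence \eqref{eq:words} gives
\[
 \varphi(F_{t_1}F_{t_2})=f_1f_2\frac{(1+u)(1+v)}{1-uv}.
\]
The resolvent identities for $X$ and for $B$ give
\[
 (1+u)(\rho_2f_1-\rho_1f_2)=\Delta f,\qquad
 (1+v)\bigl(t_1f_1(1-\rho_2)-t_2f_2(1-\rho_1)\bigr)=\Delta(tf).
\]
The right sides are nonzero, since $f$ and $tf$ are strictly monotone. It
follows that
\begin{align*}
 \frac{f_1f_2}{\varphi(F_{t_1}F_{t_2})}
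 &=\frac1{1+u}+\frac1{1+v}-1\\
 &=\frac{\rho_2f_1-\rho_1f_2}{\Delta f}
   -\frac{t_1f_1\rho_2-t_2f_2\rho_1}{\Delta(tf)}
 =-\frac{f_1f_2\,\Delta t\,\Delta\rho}{\Delta f\,\Delta(tf)}.
\end{align*}
This is the first formula in \eqref{eq:two}. Replacing $(X,B)$ by
$(B^{-1},X^{-1})$ leaves $\rho$ unchanged and turns $F_t$ into
$(B^{-1}+tX^{-1})^{-1}=H_t$. This gives the second formula in \eqref{eq:two},
and also $\rho=\rho_B(\rho/h)$. Comparing with \eqref{eq:sub} and using the
injectivity of $\rho_B$, we obtain $tfh=\rho(1-\rho)$.

In general, let $X_n=\chi_n(X)$ and $B_n=\chi_n(B)$, where
$\chi_n(x)=\min\{n,\max\{x,1/n\}\}$. Since $X>0$ and $B\ne0$, there is
$\varepsilon\in(0,1)$ such that the spectral projections $e,e'$ of $X,B$ for
$[\varepsilon,1/\varepsilon]$ have traces $\tau,\tau'$ with $\tau+\tau'>1$.
The law of a product of two free projections \citep[Example~3.6.7]{VDN} gives
\[
 \|(I-e)(I-e')\|\le\sqrt{\tau(1-\tau')}+\sqrt{\tau'(1-\tau)}<1.
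\]
Since $\|P+P'\|\le1+\|PP'\|$ for projections $P,P'$, it follows that
$e+e'\ge cI$ for some $c>0$. For $n\ge1/\varepsilon$ we have
$X_n^{\pm1}\ge\varepsilon e$ and $B_n^{\pm1}\ge\varepsilon e'$. Therefore
\[
 \|(X_n+tB_n)^{-1}\|,\ \|(B_n^{-1}+tX_n^{-1})^{-1}\|
 \le\bigl(c\varepsilon\min\{1,t\}\bigr)^{-1}.
\]
Sums, products and inverses of invertible elements are continuous for
convergence in measure. Thus $(X_n+tB_n)^{-1}\to F_t$ and
$B_n(X_n+tB_n)^{-1}X_n\to H_t$ in measure. By the uniform bound, the limits
are bounded and positive, and the convergence holds in $L^2(\varphi)$. They
are nonzero because $F_t$ and $X$ are invertible and $B\ne0$. Likewise
$X_n^{-1/2}B_nX_n^{-1/2}\to X^{-1/2}BX^{-1/2}$ in measure, so the
corresponding functions $\rho$ converge. Since $f,h>0$ and $\Delta\rho\ne0$,
both \eqref{eq:one} and \eqref{eq:two} pass to the limit.
\end{proof}

For compactly supported laws, the following identification is due to
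\citet{Szpojankowski}; see also \citet[Lemma~3.1]{Swieca}. We include a proof
that needs no assumption on the support.

\begin{lemma}\label{lem:quadratic}
Let $X>0$ and $G(z)=\varphi((z-X)^{-1})$. Suppose that, for some $p,q>0$ and
$\kappa,\delta\in\mathbb R$,
\[
 z^2G^2-\bigl(pz^2+(1-\kappa)z-q\bigr)G+pz+\delta=0
 \qquad\text{on }\mathbb C\setminus[0,\infty).
\]
Then $X\sim\fGIG(\kappa,p,q)$ and $p\,\varphi(X)=\kappa+\delta$.
\end{lemma}

\begin{proof}
Put $P=pz^2+(1-\kappa)z-q$ and $R=P-2z^2G$, so that
$R^2=P^2-4z^2(pz+\delta)$. On the negative half-line, $R$ is real and
$|zG|\le1$. Hence $R(0-)=-q$ and $R(z)\to+\infty$ as $z\to-\infty$, so
$R(-c)=0$ for some $c>0$. It follows that
\begin{equation}\label{eq:discriminant}
 P^2-4z^2(pz+\delta)=p^2(z+c)^2(z-a)(z-b)
\end{equation}
for some $a,b\in\mathbb C$. If $a=b$, then $R$ is a polynomial and $G$ extends
analytically to $\mathbb C\setminus\{0\}$, which contradicts $X>0$. Thus
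$a\ne b$. Both points lie in $[0,\infty)$, because $R$ is analytic elsewhere.
The constant terms give $p^2c^2ab=q^2$, so we may assume $0<a<b$, and
$pc=q/\sqrt{ab}$. Stieltjes inversion of $G=(P-R)/(2z^2)$ now yields the
density \eqref{eq:fgig}. The coefficients of $z$ and $z^3$ in
\eqref{eq:discriminant} give \eqref{eq:endpoints}. The formula for the mean
is the constant term in the expansion of the quadratic equation at infinity.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:converse}]
By \eqref{eq:symmetry}, the hypotheses are preserved by the two substitutions
\[
 (X,Z)\mapsto(X^{-1},-Z),\qquad (X,Z)\mapsto(cX,cZ_+-c^{-1}Z_-)\quad(c>0).
\]
So is the family \eqref{eq:input}: its parameters become $(s,r,q,p)$ and
$(r,s,p/c,cq)$, respectively. We may therefore assume $Z_+\ne0$. Then
$W_+\ne0$ by \eqref{eq:normal}, and Lemma~\ref{lem:resolvent} applies to both
$(X,Z_+)$ and $(U,W_+)$. We mark the quantities belonging to the second pair
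with a tilde. By \eqref{eq:conserved}, $F_1=S^{-1}$ and
$\widetilde F_1=T^{-1}$. The second substitution replaces $(S,T)$ by
$(cS,T/c)$, so we may also assume
\begin{equation}\label{eq:normalization}
 \varphi(S^{-1})=\varphi(T^{-1})=:m\in(0,\infty).
\end{equation}

\emph{Step 1: one resolvent.}
Write $(X,Z)=g\cdot(I,D)$ with $g=X^{1/2}$, and put $g'=\check g\,\eta(D)$.
Then $U=g'g'^*$ and $W_+=g'D_+g'^*$. Since $U^{-1/2}g'$ is unitary,
$\tilde\rho=\rho_{D_+}=\rho$. Furthermore,
\[
 F_t=\check g(I+tD_+)^{-1}\check g^*,\qquad
 \widetilde H_t=g'D_+(I+tD_+)^{-1}g'^*
 =\check gD_+(I+D_+)^{-1}(I+tD_+)^{-1}\check g^*.
\]
This gives the first of the identities
\begin{equation}\label{eq:key}
 F_t-F_1=(1-t)\widetilde H_t,\qquad \widetilde F_t-\widetilde F_1=(1-t)H_t,
\end{equation}
and the second follows because $\calM$ is an involution. Taking traces, we get
$f=m+(1-t)\tilde h$ and $\tilde f=m+(1-t)h$. By \eqref{eq:one},
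$fh=\tilde f\tilde h$, which reduces to $mh=m\tilde h$. Hence
\begin{equation}\label{eq:first-order}
 \tilde h=h,\qquad \tilde f=f=m+(1-t)h.
\end{equation}
The range of $\rho$ is an interval of positive length, and by \eqref{eq:one}
so are the ranges of $\rho/f$ and $\rho/h$. The functions $\rho_{X^{-1}}$ and
$\rho_{U^{-1}}$ agree on the range of $\rho/f$. Thus $U$ and $X$ have the
same law.

\emph{Step 2: two resolvents.}
Put $\ell(t)=\varphi(F_tF_1)-\frac12\varphi(F_1^2)$. By \eqref{eq:key},
\[
 \varphi(F_{t_1}F_{t_2})
 -(1-t_1)(1-t_2)\varphi(\widetilde H_{t_1}\widetilde H_{t_2})
 =\ell(t_1)+\ell(t_2).
\]
Substituting $f=m+(1-t)h$ and expanding, one finds
\[
 (1-t_1)(1-t_2)\,\Delta h\,\Delta(th)-\Delta f\,\Delta(tf)
 =\Delta t\,\Delta(tfh-mh).
\]
Let $\Phi=tfh-mh=\rho(1-\rho)-mh$. Then \eqref{eq:two} gives
$\Delta\Phi/\Delta\rho=\ell(t_1)+\ell(t_2)$. Regarding $\Phi$ and $\ell$ as
functions on the range of $\rho$, we have
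\[
 \frac{\Phi(x)-\Phi(y)}{x-y}=\ell(x)+\ell(y)\qquad(x\ne y).
\]
This is a mean value equation of the type studied by \citet{Aczel}. The second
divided difference of $\Phi$ at distinct points $x,y,z$ equals
$(\ell(x)-\ell(z))/(x-z)$. It is symmetric and does not depend on $y$, so it
is constant. Hence $\Phi$ is a polynomial of degree at most two, and
\begin{equation}\label{eq:Q}
 h=Q(\rho)\quad\text{for a real polynomial $Q$ of degree at most two.}
\end{equation}

\emph{Step 3: the laws of $Z_+$ and $X$.}
By \eqref{eq:one} and \eqref{eq:Q}, the function $\rho_+=\rho_{Z_+}$ satisfies
$\rho_+(\omega)=\omega Q(\rho_+(\omega))$ on an interval, hence for all
$\omega>0$. Let $r_0=\varphi(\mathbf1_{(0,\infty)}(Z))\in(0,1]$. Letting
$\omega\downarrow0$ and $\omega\to\infty$ gives $\varphi(Z_+)=Q(0)$ and
$Q(r_0)=0$. Thus
\[
 Q(x)=(r_0-x)(c_0-c_1x),\qquad c_0=\varphi(Z_+)/r_0>0.
\]
Jensen's inequality for the law of $Z$ conditioned on $(0,\infty)$ gives
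$\rho_+\le r_0\omega c_0/(1+\omega c_0)$. Therefore
\[
 0<c_0-c_1\rho_+=\frac{\rho_+}{\omega(r_0-\rho_+)}\le c_0
 \qquad(\omega>0),
\]
so that $c_1\ge0$ and $c_0\ge c_1r_0$.

Let $G$ be the Cauchy transform of $X$, and put $z=-\rho/f$. By
\eqref{eq:one}, we have $f=-G(z)$, $\rho=zG(z)$ and $th=-z(1-zG(z))$. The
relation $f=m+h-th$ becomes
\begin{equation}\label{eq:G}
 Q(zG)-(z^2-1)G+z+m=0.
\end{equation}
It holds on an interval, and hence on $\mathbb C\setminus[0,\infty)$. If
$c_1=0$, it reads $(z^2+c_0z-1)G=z+m+c_0r_0$. The right side must then vanish
at the negative root $z_0$ of $z^2+c_0z-1$, which leaves $G=1/(z+1/z_0)$. This
is impossible because $X$ is nonscalar. So $c_1>0$. With $p=1/c_1$ and
$r_1=c_0/c_1$, we obtain
\begin{equation}\label{eq:plus}
 p\rho_+=\omega(r_0-\rho_+)(r_1-\rho_+),\qquad 0<r_0\le r_1,\qquad
 p\,\varphi(Z_+)=r_0r_1.
\end{equation}
After multiplication by $p$, equation \eqref{eq:G} has the form in
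Lemma~\ref{lem:quadratic}, with $q=p$, $\kappa=1-r_0-r_1$ and
$\delta=pm+r_0r_1$. Hence
\begin{equation}\label{eq:X}
 X\sim\fGIG(1-r_0-r_1,p,p),\qquad p\,\varphi(X)=pm+(1-r_0)(1-r_1).
\end{equation}

\emph{Step 4: the law of $Z_-$.}
By Step~1, $\varphi(X)=\varphi(U)=m+\varphi(Z_-)$. Thus \eqref{eq:X} gives
\begin{equation}\label{eq:minus}
 p\,\varphi(Z_-)=(1-r_0)(1-r_1).
\end{equation}
If $Z_-=0$, one of $r_0,r_1$ equals $1$. Call the other one $r$. Then
\eqref{eq:sfp-transform}, \eqref{eq:plus} and \eqref{eq:X} give
\eqref{eq:input} with $s=0$ and $q=p$.

If $Z_-\ne0$, Steps~1--3 also apply to $(X^{-1},-Z)$, which again satisfies
\eqref{eq:normalization}. They give $p'>0$ and $0<s_0\le s_1$ such that
\[
 p'\rho_-=\omega(s_0-\rho_-)(s_1-\rho_-),\quad p'\varphi(Z_-)=s_0s_1,\quad
 X^{-1}\sim\fGIG(1-s_0-s_1,p',p').
\]
Comparison with \eqref{eq:X} shows that $p'=p$ and
$s_0+s_1=(1-r_0)+(1-r_1)$. By \eqref{eq:minus}, $s_0s_1=(1-r_0)(1-r_1)$.
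Since $r_0\le r_1$ and $s_0\le s_1$, it follows that $s_0=1-r_1$ and
$s_1=1-r_0$. Put $r=r_0$ and $s=s_0$. Then $r+s\le1$ and $1-r_0-r_1=s-r$, and
both equations in \eqref{eq:sfp-transform} hold with $q=p$. This proves
\eqref{eq:input}.
\end{proof}

\section{The two-GIG family and limiting cases}

The map of \citet{NasuSakuma} has two parameters $\alpha,\beta$, and rescaling
reduces it to the case $\alpha=1$. Fix $\lambda\in\mathbb R$ and $p,q>0$. For
$\beta>0$, let $X\sim\fGIG(-\lambda,p,q)$ and
$Y_\beta\sim\fGIG(\lambda,p,\beta q)$ be free. Their Theorem~2.1 asserts the
freeness of
\begin{equation}\label{eq:two-gig}
 U_\beta=\beta Y_\beta^{-1}+(1-\beta)(X+Y_\beta)^{-1},\qquad
 V_\beta=X^{-1}-(1-\beta)(X+Y_\beta)^{-1}.
\end{equation}
They described the limits of the marginal laws as $\beta\downarrow0$. The
joint limit is as follows.

\begin{proposition}\label{prop:limit}
Let $Z\sim\SFP(r,s,p,q)$ be free from $X$, where
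\begin{equation}\label{eq:path}
 (r,s)=
 \begin{cases}
 (\lambda,0),&\lambda\ge1,\\
 \bigl(\frac{1+\lambda}2,\frac{1-\lambda}2\bigr),&-1<\lambda<1,\\
 (0,-\lambda),&\lambda\le-1,
 \end{cases}
\end{equation}
and let $(U,W)=\calM(X,Z)$. As $\beta\downarrow0$,
\[
 (X,Y_\beta,\beta Y_\beta^{-1},U_\beta,V_\beta,\beta V_\beta^{-1})
 \longrightarrow(X,Z_+,Z_-,U,W_+,W_-)
\]
in mixed moments.
\end{proposition}

\begin{proof}
We first check that the right endpoint $b$ of $\fGIG(\kappa,p,\varepsilon)$
stays bounded as $\varepsilon\downarrow0$. Let $\mu=(a+b)/2$ and suppose that
$\mu\ge1$. The first equation in \eqref{eq:endpoints} gives
$\varepsilon/(ab)\le|1-\kappa|+p$. The second then gives
$p\mu\le1+\kappa+\sqrt{\varepsilon(|1-\kappa|+p)}$, as required. Since
$\beta Y_\beta^{-1}\sim\fGIG(-\lambda,q,\beta p)$, both $Y_\beta$ and
$\beta Y_\beta^{-1}$ are uniformly bounded for $\beta\le1$.

Put $Z_\beta=Y_\beta-\beta Y_\beta^{-1}$. For $y>0$ and $z=y-\beta/y$, we have
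$y-z_+=\beta/y-z_-=\min\{y,\beta/y\}$. Hence
\begin{equation}\label{eq:close}
 \|Y_\beta-(Z_\beta)_+\|=\|\beta Y_\beta^{-1}-(Z_\beta)_-\|\le\sqrt\beta.
\end{equation}
By \citet[Proposition~2.13]{HasebeSzpojankowski}, the weak limit of
$\fGIG(\kappa,p,\varepsilon)$ as $\varepsilon\downarrow0$ is $\FP(\kappa,1/p)$
for $\kappa\ge1$, is $\delta_0$ for $\kappa\le-1$, and is
$\frac{1-\kappa}2\delta_0+\frac{1+\kappa}2\FP(1,\frac{1+\kappa}{2p})$
otherwise. In view of \eqref{eq:sfp} and \eqref{eq:close}, this says that
$(Z_\beta)_\pm\to Z_\pm$ in law. Thus $Z_\beta\to Z$ in law. By freeness and
uniform boundedness, $(X,Z_\beta)\to(X,Z)$ in mixed moments.

Writing $Y_\beta=X^{1/2}DX^{1/2}$ reduces the identity
\[
 \beta V_\beta^{-1}=X-(1-\beta)(X^{-1}+\beta Y_\beta^{-1})^{-1}
\]
to $\beta(1+d)/(d+\beta)=1-(1-\beta)d/(d+\beta)$. Compare this identity and
\eqref{eq:two-gig} with \eqref{eq:map} and \eqref{eq:conserved}. Since $X$ and
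$X^{-1}$ are bounded, \eqref{eq:close} shows that the tuple on the left of the
assertion differs by $O(\sqrt\beta)$ in norm from the tuple of
Lemma~\ref{lem:continuity} formed from $(X,Z_\beta)$. That lemma completes
the proof.
\end{proof}

The free Matsumoto--Yor property occupies the half-line $s=0$ of $\Lambda$,
and the two-GIG limits occupy the broken line \eqref{eq:path}. The two
coincide for $\lambda\ge1$ and separate at the vertex $(1,0)$. By
Theorems~\ref{thm:main} and~\ref{thm:converse}, the laws of $Z\ne0$ that give
a free image with $X\sim\fGIG(-\lambda,p,q)$ are exactly the laws
$\SFP(r,s,p,q)$ with $(r,s)\in\Lambda\setminus\{(0,0)\}$ and $r-s=\lambda$.
For $|\lambda|\ge1$ there is only one. For $0<\lambda<1$ they form the segment
\[
 \SFP(\lambda+s,s,p,q),\qquad 0\le s\le\frac{1-\lambda}2,
\]
which joins the free Poisson law to the two-GIG limit.

\begin{remark}
For $|\lambda|<1$, the negative part cannot be dropped from the limit. With
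$Z$ as in Proposition~\ref{prop:limit}, the law of $Z_+$ has an atom at zero
that is not isolated in its support, so it is not free Poisson.
Theorem~\ref{thm:converse}, applied to $(X,Z_+)$, shows that
$X^{-1}-(X+Z_+)^{-1}$ is not free from $(X+Z_+)^{-1}$. By
Theorem~\ref{thm:main}, it is free from $(X+Z_+)^{-1}+Z_-$.
\end{remark}

\end{document}
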